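# Equilibrium Behavior in Uncoupled Dynamics with Finite Recall

Claude

*Autonomous unpublished manuscript*

#### Abstract

Hart and Mas-Colell showed that uncoupled stationary strategies with finite recall can make the joint distribution of play converge almost surely to a Nash $\varepsilon$-equilibrium, but cannot do the same for the players' period-by-period mixed actions. We show that their convergence can be kept while the mixed actions form a Nash $\varepsilon$-equilibrium in all but a fraction $\delta$ of the periods. For fixed finite action sets, bounded payoffs, small $\varepsilon$, and every $0<\delta\le\varepsilon$, we determine the least recall that achieves this, up to constant factors. If one player's simplex of mixed actions has a larger dimension than those of all the others together, it is $\min\{\delta^{-1},\varepsilon^{-1}\ln(1/\delta)\}$. Otherwise it is $\delta^{-1}\ln(e\delta/\varepsilon^2)$ for $\delta\ge\varepsilon^2$, and $\varepsilon^{-2}\ln(e\varepsilon^2/\delta)$ for $\delta\le\varepsilon^2$.

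*Journal of Economic Literature* Classification Numbers: C7, D83.

*Keywords*: uncoupled, Nash equilibrium, finite recall, behavior probabilities

## 1 Introduction

Players who follow an *uncoupled* dynamic observe one another's actions, but each knows only his own payoff function (Hart and Mas-Colell 2003). The general possibility result for such players, when they are stationary and have finite recall, is Theorem 5 of Hart and Mas-Colell (2006). It says that, with a recall of order $1/\varepsilon$, the empirical joint distribution of play can be made to converge almost surely to a Nash $\varepsilon$-equilibrium in every game with bounded payoffs.

That theorem concerns averages. Its players run through fixed cycles with occasional delays, and the mixed actions they use in a given period may be far from any equilibrium. Some failure of this kind is unavoidable: by Theorem 6 of the same paper, finite recall cannot guarantee that these *behavior probabilities* converge almost surely to $\varepsilon$-equilibria. The authors asked whether behavior can converge in a weaker sense, and what this would cost (October 2004 version, Section 5(b)).

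We show that nothing in the conclusion of their Theorem 5 has to be given up. One can require in addition that behavior be a Nash $\varepsilon$-equilibrium in all but an arbitrarily small fraction $\delta$ of the periods. The cost is in recall, and for fixed action sets and small $\varepsilon$ we find its exact order for all $\delta\le\varepsilon$.

The difficulty is that a player with finite recall can store the mixed action he is using only in the record of play, and that record must now be random. He can estimate the mixed action from recent frequencies, or he can spend some periods writing it down. The optimal procedure combines the two, and the balance between them shifts at $\delta=\varepsilon^2$. A third method is available when one player has so many actions that some equilibrium always leaves one of them unused. He can then send messages by playing that action with probability of order $\varepsilon$, and less recall is needed.

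Section 2 describes the model. Section 3 states the theorem and constructs the strategies, with one proof deferred to the Appendix. Section 4 proves the matching lower bounds. Section 5 discusses earlier work and the limits of the result.

## 2 The Setting

There are $N\ge2$ players. Player $i$ has the action set $A^i=\{0,1,\dots,d_i\}$, where $d_i\ge1$, and $A=\prod_iA^i$. These data are fixed and are called the *format*. The format is *balanced* if

$$d_i\le\sum_{j\ne i}d_j\quad\text{for every } i,$$

and *unbalanced* otherwise. For instance, it is balanced if all players have the same number of actions, and the $2\times3$ format is unbalanced. The letters $c,C,C'$ denote positive constants that depend only on the format and may change from line to line.

A *game* is a tuple of payoff functions $u^i:A\to[-1,1]$, extended multilinearly to mixed actions. (For payoffs bounded by $M$, replace $\varepsilon$ by $\varepsilon/M$.) A profile $x\in\prod_i\Delta(A^i)$ is a *Nash $\varepsilon$-equilibrium* if each $x^i$ is an $\varepsilon$-best reply to $x^{-i}$. We write $\|\cdot\|$ for the $\ell^1$ norm, and $\|x-y\|=\sum_i\|x^i-y^i\|$ for profiles. Since $|u^i(x)-u^i(y)|\le\|x-y\|$,

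$$x \text{ is a Nash } \alpha\text{-equilibrium}\ \Longrightarrow\ y \text{ is a Nash } (\alpha+2\|x-y\|)\text{-equilibrium}.\tag{1}$$

When convenient we identify a profile with the product distribution it induces on $A$.

The game is played at times $t=1,2,\dots$, and all players observe the realized action combination $a(t)$. A *strategy mapping* assigns repeated-game strategies to every game. It is *uncoupled* if the strategy of player $i$ depends on the game only through $u^i$. It is *stationary with $R$-recall* if, for $t>R$, the mixed action of player $i$ has the form

$$x^i(t)=f^i\big(a(t-R),\dots,a(t-1);u^i\big).$$

Given the history, the players randomize independently. We call $x(t)=(x^1(t),\dots,x^N(t))$ the *behavior* at time $t$. Finally, $H_t$ is the history through time $t$, and $\Phi_t[a]$ is the fraction of the first $t$ periods in which $a$ was played.

## 3 Equilibrium Behavior

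We impose two requirements. The first is the conclusion of Theorem 5 of Hart and Mas-Colell (2006): there are an almost surely finite stopping time $T$ and a Nash $\varepsilon$-equilibrium $x$, determined by $H_T$, such that almost surely

$$\lim_{t\to\infty}\Phi_t[a]=\lim_{t\to\infty}\Pr[a(t)=a\mid H_T]=\prod_{i=1}^Nx^i(a^i)\quad\text{for all }a\in A.\tag{2}$$

The second is that almost surely

$$\limsup_{t\to\infty}\frac1t\,\big|\{\tau\le t: x(\tau)\text{ is not a Nash }\varepsilon\text{-equilibrium}\}\big|\le\delta.\tag{3}$$

For $0<\delta\le\varepsilon<1$ define

$$\Lambda(\varepsilon,\delta)=\begin{cases}\delta^{-1}\ln(e\delta/\varepsilon^2)&\text{if the format is balanced and }\delta\ge\varepsilon^2,\\[2pt] \varepsilon^{-2}\ln(e\varepsilon^2/\delta)&\text{if the format is balanced and }\delta\le\varepsilon^2,\\[2pt] \min\{\delta^{-1},\ \varepsilon^{-1}\ln(1/\delta)\}&\text{if the format is unbalanced.}\end{cases}$$

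**Theorem 1** *For every format there are $\varepsilon_0,c,C>0$ such that the following hold whenever $0<\delta\le\varepsilon\le\varepsilon_0$.*

*(i) There is an uncoupled, stationary, $R$-recall strategy mapping with $R\le C\Lambda(\varepsilon,\delta)$ that guarantees (2) and (3) in every game, whatever the play in the first $R$ periods. It also guarantees*

$$\limsup_{t\to\infty}\Pr[x(t)\text{ is not a Nash }\varepsilon\text{-equilibrium}]\le\delta.\tag{4}$$

*(ii) Every uncoupled, stationary, $R$-recall strategy mapping that guarantees (3) in every game has $R\ge c\Lambda(\varepsilon,\delta)$.*

Part (ii) does not assume (2). Thus, in this range, adding (2) to (3) changes the necessary recall by at most a constant factor.

The rest of this section proves (i). Let $K$ be the least power of two with $K\ge24\sum_i|A^i|/\varepsilon$. Then $K$ is of order $1/\varepsilon$, and it is large when $\varepsilon_0$ is small. For a set of actions $B$ let

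$$G(B)=\{y\in\Delta(B): Ky(b)\text{ is an integer}\ge2\text{ for every }b\in B\}.$$

Every $p\in\Delta(B)$ is within $6|B|/K$ of $G(B)$: give $b$ the weight $2+\lfloor(K-2|B|)p(b)\rfloor$, and assign the leftover weight to any one action. By (1), if a game has a Nash equilibrium supported in $\prod_iB^i$, it has a Nash $\varepsilon/2$-equilibrium in $\prod_iG(B^i)$.

A *routine of length $L$* on $B$ is a nonempty proper subset $S$ of $B^L$, together with a map $g:S\to\Delta(B)$, that has the following property. Drawing a letter from $g(w)$, appending it to the word $w$, and deleting the first letter of $w$ defines an irreducible aperiodic Markov chain on $S$. The *error* of the routine relative to $y\in\Delta(B)$ is the invariant probability of $\{w:\|g(w)-y\|>2/K\}$.

We first reduce the problem to the design of routines that can be told apart.

**Proposition 2** *Let $\delta\le\varepsilon$, and let $Y$ be a finite set of profiles that contains a Nash $\varepsilon/2$-equilibrium of every game. Suppose that for each $y\in Y$ and each $i$ there is a routine $(S^i_y,g^i_y)$ of length $L$ on $A^i$ with error at most $\delta/(16N)$ relative to $y^i$. Suppose also that the sets $S_y=\prod_iS^i_y\subset A^L$ are pairwise disjoint. Then an uncoupled, stationary, $2L$-recall strategy mapping guarantees (2), (3), and (4) in every game, whatever the play in the first $2L$ periods.*

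**Proof.** We follow the search-and-test scheme of Hart and Mas-Colell. The state is the play of the last $2L$ periods. It *displays* $y$ if all its $L+1$ subwords of length $L$ belong to $S_y$. The strategy of player $i$ is:

- if the state displays $y$, and $y^i$ is an $\varepsilon/2$-best reply to $y^{-i}$, apply $g^i_y$ to his own last $L$ actions;
- otherwise, randomize uniformly over $A^i$.

Call a state *settled* if it displays a Nash $\varepsilon/2$-equilibrium. We show that a settled state can be reached from every state. Fix a Nash $\varepsilon/2$-equilibrium $\bar y\in Y$ and a sequence $\bar a_1,\bar a_2,\dots$ all of whose subwords of length $L$ lie in $S_{\bar y}$.

Suppose first that the state displays some $y$ but is not settled. Then some player $j$ randomizes uniformly for as long as $y$ is displayed. Let him start spelling a word outside $S^j_y$. With positive probability there is then, within $L$ periods, a first time $t$ at which the last $L$ action combinations are not in $S_y$. The subwords ending at $t-1$ and at $t$ lie in no common $S_{y'}$, and both remain in the state through time $t+L-1$. So everyone randomizes uniformly in periods $t+1,\dots,t+L$, and the play there may be $\bar a_1,\dots,\bar a_L$. Let it continue along this sequence. The state can now display nothing but $\bar y$, and until it does everyone randomizes uniformly. It displays $\bar y$ by time $t+2L$.

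If the state displays nothing, the play may follow $\bar a_1,\bar a_2,\dots$ until something is displayed, which takes at most $2L$ periods. The state is then settled, or else the previous case applies.

There are finitely many states, so the first time $T$ at which the state is settled is almost surely finite. From then on the same $y$ is displayed forever, and the players follow their routines independently. The product of their chains is irreducible and aperiodic, and its invariant distribution is the product of theirs. The limit theorems for finite Markov chains give (2), with $x^i$ the invariant mean of $g^i_y$. Moreover,

$$\|x-y\|\le 2N/K+\delta/8\le\varepsilon/4,$$

so $x$ is a Nash $\varepsilon$-equilibrium by (1). Outside a set of states of invariant probability at most $\delta/16$, the behavior is within $2N/K$ of $y$, and is thus also a Nash $\varepsilon$-equilibrium. This gives (3) and (4). $\square$

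The next result provides routines for every format.

**Proposition 3** *Let $B$ be one of the sets $A^i$, let $K$ be large enough, and let $n\ge4K$ be a power of two. Put $\sigma=n/K^2$. There are routines $(S_y,g_y)_{y\in G(B)}$ of length $26n$, with pairwise disjoint sets $S_y$, such that the error of $(S_y,g_y)$ relative to $y$ is at most*

$$\frac Cn\,e^{-\sigma/32}\ln(2+1/\sigma).\tag{5}$$

The proof is in the Appendix. The player draws his actions from $y$, and when recent frequencies would suggest a different grid point he writes a correction. Announcing a correction by a fixed word that rarely occurs by chance would take on the order of $\ln n$ periods, which is too many when $\delta$ is near $\varepsilon^2$. He therefore places it at a position that his earlier random actions have already singled out.

**Proof of Theorem 1(i) for balanced formats.** Take $Y=\prod_iG(A^i)$, and give player $i$ the routine of Proposition 3 for $y^i$. The bound (5) equals $CK^{-2}\varphi(\sigma)$, where

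$$\varphi(\sigma)=\sigma^{-1}e^{-\sigma/32}\ln(2+1/\sigma)$$

is decreasing. Put $w=\delta/\varepsilon^2$. Proposition 2 applies once $\varphi(\sigma)\le cw$ for a suitable $c$. If $w\le1$, this holds for $\sigma\ge C'\ln(e/w)$. If $w\ge1$, it holds for $\sigma\ge C'w^{-1}\ln(ew)$. In both cases we may take for $n$ a large constant multiple of $\Lambda$, rounded up to a power of two. Since $\Lambda\ge1/\varepsilon$, this also gives $n\ge4K$. $\square$

The following proposition completes the proof of part (i).

**Proposition 4** *In an unbalanced format, for $0<\delta\le\varepsilon\le\varepsilon_0$, the hypotheses of Proposition 2 can be met with $L\le C/\delta$, and also with $L\le C\varepsilon^{-1}\ln(1/\delta)$.*

**Proof.** Say $d_1>\sum_{j\ne1}d_j$. Then every game has an equilibrium in which player 1 omits an action. Indeed, let $x$ be an equilibrium with $x^1$ completely mixed. The differences $u^j(k,x^{-j})-u^j(0,x^{-j})$, for $j\ne1$ and $1\le k\le d_j$, are fewer than $d_1$ linear functions of $x^1$. So $x^1$ can be moved to the boundary of its simplex without changing them, and the result is again an equilibrium. We may therefore take

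$$Y=\Big(\bigcup_{b\in A^1}G(A^1\setminus\{b\})\Big)\times\prod_{j\ne1}G(A^j).$$

Note that $|Y|\le K^C$. Let $q$ be $2$ or $K$, put $r=\lceil\log_q|Y|\rceil$, and name the elements of $Y$ by distinct strings of $r$ digits in base $q$. Let $n$ be a multiple of $4$ with $n\ge2q(r+1)$ and $n\ge2|A^1|$, and put $L=8n$.

*The routine of player 1.* Fix $y\in Y$, and call the action omitted by $y^1$ the *star*. Player 1 repeats independent cycles, each consisting of three blocks followed by a burst.

- A *block* lasts $n$ periods. Its last $d_1$ periods are assigned to the $d_1$ actions other than the star, one to each. In the period assigned to $b$, he plays $b$ for sure if it has not yet appeared in the block. In all other cases he plays $y^1$.
- A *burst* lasts until the star has been played $r+1$ times. Before the first star, every period is *eligible*. After the $l$-th star, a period is eligible if its distance from that star is congruent modulo $q$ to the $l$-th digit of the name of $y$. In a period that is not eligible he plays $y^1$. In an eligible period among the first $n/2$ periods of the burst, he plays the star with probability $1/K$ and $y^1$ otherwise. In a later eligible period he plays the star for sure.

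A burst lasts at most $n/2+q(r+1)\le n$ periods, so a cycle lasts between $3n$ and $4n$ periods. Let $S^1_y$ be the set of words of length $L$ that occur with positive probability.

Such a word contains the last complete cycle and the part of the current cycle already played. Any $3n$ consecutive periods contain a whole block. Hence the star can be identified as the only action missing from some $3n$ consecutive positions of the word. The first star of a burst is recognized by the $3n$ non-stars before it. The last complete burst then gives the name of $y$ and the starting time of the current cycle. So the sets $S^1_y$ are pairwise disjoint, and the next mixed action is a function of the word.

The chain is irreducible, because any finite sequence of possible cycles may follow any cycle. It is aperiodic, because cycles of two consecutive lengths are possible: the first star may come in the first or the second period of the burst, with each later star in the earliest eligible period.

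The mixed action is farther than $2/K$ from $y^1$ only in the periods where an action is prescribed for sure. There are at most $3|A^1|+r$ of these in a cycle.

If $q=K$, then $r\le C$, so the error is at most $C/n$. Take $n$ to be a large multiple of $1/\delta$. This meets the conditions on $n$, because $K\le C/\delta$.

If $q=2$, then $r\le C\ln(1/\delta)$. Take $n$ to be a large multiple of $K\ln(1/\delta)$, so that $n/(4K)\ge2r$. Of any two consecutive periods of a burst, at least one is eligible. So the probability that a cycle contains any sure action is at most

$$3|A^1|(1-2/K)^{n/2}+\Pr[\mathrm{Bin}(n/4,1/K)\le r]\le3|A^1|e^{-n/K}+e^{-n/(32K)},$$

by the Chernoff bound. The error is at most $4/3$ times this.

In both cases the error is at most $\delta/(16N)$.

*The routine of a player $j\ne1$.* He plays $y^j$, except that after $L-1$ consecutive zeros he randomizes uniformly over his nonzero actions. This is a routine on the set of all words other than $0^L$: every such word leads to $1^L$ and can be reached from it, and $1^L$ can follow itself. The error is at most $\min\{1/L,(1-2/K)^{L-1}\}$, which is at most $\delta/(16N)$ for either choice of $n$. $\square$

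## 4 Necessary Recall

For the lower bound we use games in which player 1 must track, to within order $\varepsilon$, a parameter that does not appear in his own payoff function.

**Proposition 5** *For every format there are $s_0,C_0>0$, games $U_s$, and profiles $x_s$, for $0\le s\le s_0$, with the following properties.*

*(a) The payoff function of player 1 does not depend on $s$.*

*(b) The profile $x_s$ is obtained from $x_0$ by moving probability $s$ from action $0$ to action $1$ of player 1. All the $x_s$ have the same support. If the format is balanced, $x_0$ is uniform.*

*(c) For all small enough $\varepsilon$ and all $s$, every Nash $\varepsilon$-equilibrium of $U_s$ is within $C_0\varepsilon$ of $x_s$.*

**Proof.** Suppose first that the format is unbalanced, and take $s_0=1/4$. Every player gets $0$ from action $0$. From action $1$, player 1 gets $\mathbf 1_{a^2=1}-\frac12$ and player 2 gets $\frac12+s-\mathbf 1_{a^1=1}$. Every remaining action of every player gives $-1$, and in a Nash $\varepsilon$-equilibrium $x$ each player puts probability at most $\varepsilon$ on these actions. Write $p=x^1(1)$ and $q=x^2(1)$. For all $p',q'\in[0,1]$ we have

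$$(p'-p)(q-\tfrac12)\le\varepsilon,\qquad(q'-q)(\tfrac12+s-p)\le\varepsilon.$$

Take $p'=\frac12+s\pm\frac14$ and $q'=\frac12\pm\frac14$ with suitable signs, and add. This gives $|q-\frac12|+|\frac12+s-p|\le8\varepsilon$. So the proposition holds with $x_s^1=(\frac12-s,\frac12+s,0,\dots)$, with $x_s^2=(\frac12,\frac12,0,\dots)$, and with all other players playing $0$.

Now let the format be balanced. Let $x_0$ be uniform and $s_0=1/(2|A^1|)$. For each $i$ choose an orthonormal basis of the space of vectors in $\mathbb R^{A^i}$ whose coordinates sum to zero. There are $D=\sum_id_i$ basis vectors in all, and $2d_i\le D$ for each $i$.

We group these vectors into pairs and at most one triple, so that the members of each group belong to different players. If $D$ is even, list the vectors player by player and pair the $k$-th with the $(k+D/2)$-th. If $D$ is odd, then $2d_i\le D-1$ for all $i$, so $N\ge3$. Form the triple from three players with the largest $d_i$. These players satisfy $2(d_i-1)\le D-3$. Any other player has $4d_i\le D$, hence $2d_i\le D-2$, and by parity $2d_i\le D-3$. So the remaining vectors can be paired as before.

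For a profile $x$ put $z^i=x^i-x_s^i$, and let $z_\alpha$ be the coordinate of $z$ along the basis vector $\alpha$. Define vectors $v^i$, in the span of player $i$'s basis, through their coordinates. For each pair $(\alpha,\beta)$ put

$$v_\alpha=z_\beta,\qquad v_\beta=-z_\alpha.$$

For the triple $(\alpha,\beta,\gamma)$, which imitates the game of Jordan (1993), put

$$v_\alpha=-\kappa z_\beta,\qquad v_\beta=-\kappa z_\gamma,\qquad v_\gamma=-\kappa z_\alpha,$$

where $\kappa\in(0,1]$ will be chosen below. Let $u^i(x)=\langle x^i,v^i\rangle$. Since $v^i$ is affine in $x^{-i}$, this defines a game. Since $v^1$ does not involve $z^1$, property (a) holds.

Write $|\cdot|$ for the Euclidean norm, and put $\rho=1/(2\max_i|A^i|)$. Player $i$ can deviate to $x_s^i+\rho v^i/|v^i|$ when $v^i\ne0$. So every Nash $\varepsilon$-equilibrium satisfies

$$\rho|v^i|\le\langle z^i,v^i\rangle+\varepsilon\quad\text{for all }i.\tag{6}$$

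Sum over $i$. The pairs cancel on the right, and $|z|$ is bounded, so $|v|\le C(\varepsilon+\kappa|z|)$. Here and below $C$ is independent of $\kappa$. Every paired coordinate of $z$ is, up to sign, a coordinate of $v$, and so obeys the same bound.

If there is a triple, apply (6) to each of its three owners. The paired coordinates contribute at most $C(\varepsilon+\kappa|z|)^2$ to the right side. Dividing by $\kappa$, and putting $E=\varepsilon/\kappa+\kappa|z|$, we get

$$\rho|z_\beta|\le-z_\alpha z_\beta+CE,\qquad\rho|z_\gamma|\le-z_\beta z_\gamma+CE,\qquad\rho|z_\alpha|\le-z_\gamma z_\alpha+CE.$$

At least one of $z_\alpha z_\beta$, $z_\beta z_\gamma$, $z_\gamma z_\alpha$ is nonnegative, say the first. Then $|z_\beta|\le CE$. As all coordinates are bounded, the second inequality now gives $|z_\gamma|\le CE$, and the third gives $|z_\alpha|\le CE$.

In all cases, then, $|z|\le C(\varepsilon/\kappa+\kappa|z|)$. Fixing $\kappa$ with $C\kappa\le1/2$ gives (c). Finally, rescaling the payoffs into $[-1,1]$ changes only the constants. $\square$

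**Proof of Theorem 1(ii).** Consider an uncoupled, stationary, $R$-recall mapping that guarantees (3). In the game $U_s$, the play of the last $R$ periods is a Markov chain on $A^R$. Call a state *good* if the behavior there is a Nash $\varepsilon$-equilibrium of $U_s$. By (3), the chain has an invariant distribution $\mu_s$ that gives the good states probability at least $1-\delta$.

Let $W_s$ be the set of states at which the mixed action of player 1 is within $C_0\varepsilon$ of $x_s^1$. Then $\mu_s(W_s)\ge1-\delta$. By uncoupledness, player 1 uses the same strategy for all $s$. Therefore $W_s$ and $W_{s'}$ are disjoint whenever $|s-s'|\ge h:=2C_0\varepsilon$. We use this in two ways, following the methods of Le Cam and Fano (see Tsybakov 2009, Chapter 2).

*Two games.* Put $\theta=\varepsilon^2$ if the format is balanced and $\theta=\varepsilon$ otherwise. For $s\in\{0,h\}$, start from $\mu_s$ and play $R$ periods, replacing the behavior by $x_s$ at every state that is not good. Let $P_s$ be the law of these $R$ action combinations. The modified process can be coupled with the true stationary process so that they agree with probability at least $1-R\delta$. Hence $P_s(W_s)\ge1-(R+1)\delta$. The Cauchy–Schwarz inequality, applied on $W_0$ and on its complement, gives

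$$\sum_w\sqrt{P_0(w)P_h(w)}\le2\sqrt{(R+1)\delta}.$$

Under either law, the conditional distribution of each action combination given the preceding ones is an average of distributions within $C\varepsilon$ of $x_0$, so it is itself within $C\varepsilon$ of $x_0$. Any two such distributions $p,p'$ satisfy

$$\sum_a\sqrt{p(a)p'(a)}=1-\tfrac12\sum_a\big(\sqrt{p(a)}-\sqrt{p'(a)}\big)^2\ge1-C\theta.$$

Indeed, each square is at most $|p(a)-p'(a)|$, and it is at most $C|p(a)-p'(a)|^2$ when $x_0$ is uniform. Summing out one period at a time gives $\sum_w\sqrt{P_0(w)P_h(w)}\ge(1-C\theta)^R$. For small $\varepsilon$ it follows that

$$8R\delta\ge e^{-C\theta R}.\tag{7}$$

Thus $\theta/\delta\le8\theta Re^{C\theta R}\le e^{(C+8)\theta R}-1$, that is,

$$R\ge c\,\theta^{-1}\ln(1+\theta/\delta).\tag{8}$$

*Many games.* Let $\Delta\le s_0$, and consider the $J=\lfloor\Delta/h\rfloor+1$ values $s=0,h,2h,\dots$ in $[0,\Delta]$. Let $\nu\in\Delta(A)$ have full support. For one of these values, $\nu^{\otimes R}(W_s)\le1/J$, while $\mu_s(W_s)\ge1-\delta$. Write $\mathrm{KL}$ for relative entropy, and $f_s(w)$ for the behavior at state $w$ in $U_s$. Then

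$$(1-\delta)\ln J-\ln2\le \mathrm{KL}(\mu_s\,\|\,\nu^{\otimes R})\le R\sum_w\mu_s(w)\,\mathrm{KL}(f_s(w)\,\|\,\nu).\tag{9}$$

The first inequality comes from restricting both measures to the partition into $W_s$ and its complement. The second comes from the chain rule and convexity: in the stationary process, the law of an action combination given part of the past is an average of behaviors. We will also use $\mathrm{KL}(p\|\nu)\le\sum_a(p(a)-\nu(a))^2/\nu(a)$.

*Balanced formats.* If $\delta\le\varepsilon^2$, then (8) is the required bound. If $\delta\ge\varepsilon^2$, take $\Delta=\sqrt\delta$ and $\nu$ uniform. The last relative entropy in (9) is at most $C\delta$ at good states and at most $\ln|A|$ at the others. Hence

$$R\ge c\,\delta^{-1}\big(\ln(\delta/\varepsilon^2)-C\big).$$

Also $R\ge c/\delta$ by (8). Together these give $R\ge c\Lambda$.

*Unbalanced formats.* If $\delta\le\varepsilon^2$, then $\ln(1+\varepsilon/\delta)\ge\frac12\ln(1/\delta)$, and (8) suffices. If $\delta\ge\varepsilon^2$, take $\Delta=\sqrt\varepsilon$ and $\nu(a)=(1-\varepsilon)x_0(a)+\varepsilon/|A|$. Let $p$ be the behavior at a good state. On the support of $x_0$ we have $\nu(a)\ge c$ and $|p(a)-\nu(a)|\le C\sqrt\varepsilon$. Off it, $\nu(a)=\varepsilon/|A|$ and $p(a)\le C\varepsilon$. So $\mathrm{KL}(p\|\nu)\le C\varepsilon$. At the other states the relative entropy is at most $\ln(|A|/\varepsilon)$. For small $\varepsilon$, (9) therefore gives

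$$R\ge\frac{c\ln(1/\varepsilon)}{\varepsilon+\delta\ln(1/\varepsilon)}\ge\frac c2\min\{\varepsilon^{-1}\ln(1/\varepsilon),\ \delta^{-1}\}.$$

Since $\ln(1/\delta)\le2\ln(1/\varepsilon)$, the proof is complete. $\square$

## 5 Discussion and Comments

(a) *The impossibility theorem*: Inequality (7) shows that no finite recall achieves $\delta=0$ when $\varepsilon$ is small. It is thus a quantitative form of Theorem 6 of Hart and Mas-Colell (2006). Theorem 1 shows how little that obstruction amounts to. With $\theta$ as in Section 4 and $R\ge C\theta^{-1}\ln(1/\varepsilon)$, the least frequency of non-equilibrium behavior that can be guaranteed lies between $e^{-C\theta R}$ and $e^{-c\theta R}$.

(b) *Recall and memory*: Uncoupled procedures whose behavior is near equilibrium most of the time originate with Foster and Young (2003). Later ones include those of Foster and Young (2006), Germano and Lugosi (2007), Kakade and Foster (2008), and Foster and Hart (2018). Their players keep something besides the recent play, such as a hypothesis, a current mixed action, or forecasts. The closest to our setting is the stationary dynamic of Foster and Hart, whose state consists of a window of past actions and past forecasts. When players may carry a finite memory of their own choosing, behavior can even converge almost surely to $\varepsilon$-equilibria (Hart and Mas-Colell 2006; see also Babichenko 2012). In Theorem 1 nothing but the last $R$ action combinations is available.

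(c) *Pure equilibria*: When a pure equilibrium exists, two periods of recall suffice (Hart and Mas-Colell 2006, Theorem 3). Jaggard, Lutz, Schapira, and Wright (2014) find the least recall that randomizing players need for that problem in every format, and ask the same question for mixed equilibria. Theorem 1 answers it, up to constants, for the notion of convergence in (3) with $\delta\le\varepsilon$.

(d) *Sources of the methods*: The search in Proposition 2, and the use of independent aperiodic chains to obtain a product limit, come from Hart and Mas-Colell. So does the insertion of one extra action to break periodicity in Claim 2 below, which they credit to Benjamin Weiss. Balance is the condition of Kreps (1981) for the existence of a game whose unique equilibrium is completely mixed. Finding markers in a random sequence is a standard device of finitary coding (Keane and Smorodinsky 1977), and local maxima are used as markers by Bjørner, Blass, and Gurevich (2010).

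(e) *Limits of the result*: We have not determined the least recall for $\delta>\varepsilon$, nor how the constants depend on the format. Our strategies rely on exhaustive search, and we make no claim that they reach equilibrium quickly.

## Appendix: Proof of Proposition 3

Write $B=\{0,1,\dots\}$ and put $\lambda=\lceil\sigma\rceil+2$. We begin with three notions, defined for any sequence of letters $(b_t)$. None of them depends on $y$.

*Estimates.* Let $M_t(b)$ be the number of occurrences of $b$ in the periods $(t-n,t]$. The *estimate* at $t$ is the integer vector $k_t$ with $k_t(b)=\lfloor KM_t(b)/n+\frac12\rfloor$.

*Peaks.* A position $p$ is a *$d$-peak* if the word of length $d$ starting at $p$ is lexicographically strictly larger than the one starting at $p'$, for every $p'$ with $0<|p'-p|<d$. Distinct $d$-peaks are at least $d$ apart, and every position is a $1$-peak. The *grade* $j(p)$ is the least $j\ge0$ such that $p$ is an $(n/2^j)$-peak. It is at most $\log_2n$ and depends only on the letters in $(p-n,p+2n)$. Among any $n$ consecutive positions, at most $2^j$ have grade $j$.

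*Flags.* Put $m_t=\lambda+j(t-8n)$. Time $t$ is *exposed* if the letters immediately before it form the word $(01)^{m_t}1$. There is a *flag* at $t$ if $t$ is exposed and $b_t=1$. This can be decided from the letters in $(t-9n,t]$.

Fix also a prefix-free binary code for integer vectors $k\in\mathbb Z^B$ with lengths at most $C\ln(2+\|k\|)$. Replace each bit by $01$ or $10$, and call the resulting word $\mathrm{code}(k)$.

Now fix $y\in G(B)$. Call $t$ *misleading* if $k_t\ne Ky$. This requires $|M_t(b)-ny(b)|\ge n/(2K)$ for some $b$. Let $\omega=0^{Ky(0)}1^{Ky(1)}\cdots$, a word of length $K$. We define a process whose past, at times $t\le0$, is $\cdots\omega\omega\omega$. This past has no misleading time, since $K$ divides $n$. It has no exposed time, since it does not contain $101$.

The first *alarm* is the first misleading time. After an alarm at $u$, let $p$ be the first position of least grade in $(u+n,u+5n]$, and put $\tau=p+8n$. Thus $\tau\in(u+9n,u+13n]$, and both $\tau$ and $m_\tau$ are known at time $u+7n$. The player writes the *header*

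$$(01)^{m_\tau}\,1\,1\,0\ \ \mathrm{code}(Ky-k_{\tau-n}),$$

timed so that the last letter of $(01)^{m_\tau}11$ falls at $\tau$. Its length is at most $2(\lambda+\log_2n)+3+C\ln K$, which is at most $n$ when $K$ is large. In particular it begins after $\tau-n$. The next alarm is the first misleading time that is at least $\tau+3n$.

Let $\xi_1,\xi_2,\dots$ be independent with law $y$, and let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. Outside headers the player plays $b_t=0$ if $t$ is exposed, which we call a *veto*, and $b_t=\xi_t$ otherwise. His mixed action is therefore exactly $y$, except in headers and vetoes.

A flag ends with $111$, and the only occurrence of $111$ that ends inside a header is the one at $\tau$. Vetoes prevent all flags outside headers. Hence the flags are exactly the times $\tau$.

Let $S_y$ be the set of words that occur with positive probability as the last $26n$ letters at some time $t\ge0$.

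**Claim 1.** *The law of the next letter is a function $g_y$ of the last $26n$ letters, and the sets $S_y$ are pairwise disjoint.*

**Proof.** At time $t$, an alarm whose flag is still to come must lie in $(t-13n,t]$. It is the earliest misleading $u$ in that interval with no flag in $(u-3n,t]$, and if there is no such $u$ then no alarm is pending. This can be decided from the last $25n$ letters. The same letters show whether a header is due, whether the code after a recent flag is unfinished, and whether $t+1$ is exposed. This proves the first assertion.

For every misleading time $u$ there is a flag in $(u-3n,u+13n]$. Indeed, if there is none in $(u-3n,u]$, then an alarm is pending at time $u$.

Suppose that a word, with positions $(t-26n,t]$, lies in both $S_y$ and $S_{y'}$, where $y\ne y'$. The time $t-14n$ is misleading for at least one of $y,y'$. So there is a flag at some $\tau\in(t-17n,t-n]$. This flag can be recognized from the word alone, and is thus a flag in both processes. The letters after $\tau+1$ then begin both with $\mathrm{code}(Ky-k_{\tau-n})$ and with $\mathrm{code}(Ky'-k_{\tau-n})$. This is impossible for a prefix-free code. $\square$

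**Claim 2.** *The chain on $S_y$ is irreducible and aperiodic.*

**Proof.** Every word in $S_y$ can be reached from the initial one. Conversely, after any history let the letters outside headers spell $\omega\omega\cdots$, starting afresh after a header. Vetoes do not interfere. The first two letters are zeros, and no later time in such a stretch is exposed, because the word $(01)^m1$ contains $101$ and does not contain $00$. So every finite part of this continuation has positive probability. If a header with flag $\tau$ is completed along the way, then no time from $\tau+2n$ on is misleading, and there is no further alarm. Thus the initial word is eventually reached.

From the initial word one can return in $K$ steps by playing $\omega$. One can also return in $lK+1$ steps, for large $l$, by playing $0\omega^l$. The extra zero creates no exposed time. It changes each count by at most $1<n/(2K)$, so it creates no misleading time either. The two return times are coprime. $\square$

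So $(S_y,g_y)$ is a routine, and it remains to count the periods spent on vetoes and headers.

Call a veto at $t$ *spontaneous* if the word $(01)^{m_t}1$ before it meets no header. Otherwise that word contains the last period of a header. Since the word contains $11$ only at its end, it ends either in that period or with the first $11$ that starts in or after that period. Each header thus causes at most two non-spontaneous vetoes, and these occur before $\tau+2n$. Consequently, from $n$ periods before an alarm until its header begins, $b_t$ differs from $\xi_t$ only at spontaneous vetoes.

**Claim 3.** *Let $s\ge0$, and let $I$ consist of $n$ consecutive times, all at least $s+n$. Given $\mathcal F_s$, the expected number of spontaneous vetoes in $I$ is at most $e^{-\sigma}$.*

**Proof.** A veto is always preceded by $11$. So in the word before a spontaneous veto at $t$, every letter but possibly the first agrees with $\xi$. In particular, $\xi$ spells $(01)^{m_t-1}$ in the positions ending at $t-2$. These positions come after $t-n$, while $m_t$ is $\mathcal F_{t-n}$-measurable. Since $y(0)y(1)\le1/4$, the probability of this event given $\mathcal F_{t-n}$ is at most $4^{1-m_t}$. Along every path,

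$$\sum_{t\in I}4^{1-m_t}\le4^{1-\lambda}\sum_{j\ge0}2^j4^{-j}\le e^{-\sigma}.$$

Taking expectations given $\mathcal F_s$ proves the claim. $\square$

**Claim 4.** *For $l\ge2$, the expected number of alarms in $(ln,(l+1)n]$ is at most $Ce^{-\sigma/16}$.*

**Proof.** There is at most one alarm in this interval. If there is one, then either $((l-1)n,(l+1)n]$ contains a spontaneous veto, or some $n$ consecutive terms of $\xi$ in it have a letter count that deviates from its mean by at least $n/(2K)$. The first event has probability at most $2e^{-\sigma}$ by Claim 3. The second implies that, for some letter, the count over an initial part of these $2n$ periods deviates by at least $n/(4K)$.

By the maximal form of the inequality of Hoeffding (1963), the centered partial sums of $m$ independent $[0,1]$-valued variables reach $\alpha$ in absolute value with probability at most $2e^{-2\alpha^2/m}$. So the second event has probability at most $2|B|e^{-\sigma/16}$. $\square$

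**Claim 5.** *Given the history up to an alarm, the expected length of its header is at most $C(\sigma+\ln(2+1/\sigma))$.*

**Proof.** Condition throughout on $\mathcal F_u$, where $u$ is the alarm. Let $Z$ be the number of spontaneous vetoes in $(u+n,u+13n]$. By Claim 3, $\mathbb EZ\le12$.

Consider first the code. The time $\tau$ is determined at $u+7n$, before the interval $(\tau-2n,\tau-n]$ begins. So the terms of $\xi$ in that interval are independent with law $y$, and

$$\mathbb E|M_{\tau-n}(b)-ny(b)|\le\sqrt n+12.$$

Hence $\mathbb E\|Ky-k_{\tau-n}\|\le C(1+\sigma^{-1/2})$. By Jensen's inequality, the expected length of the code is at most $C\ln(2+1/\sigma)$.

The rest of the header has length $2(\lambda+J)+3$, where $J$ is the least grade in $(u+n,u+5n]$. It remains to show that $\mathbb EJ\le C\ln(2+1/\sigma)$.

Take $j\ge0$ such that $d=n/2^j\ge K^{5/4}$, and split $(u+n,u+5n]$ into $2^j$ intervals of length $4d$. Call an interval *marked* if $\xi$ has a $d$-peak whose defining letters all lie in that interval. These events are independent.

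Each has probability at least $1/8$. To see this, arrange the $4d$ letters on a circle and consider the $4d$ cyclic subwords of length $d$. Two given subwords coincide with probability at most $(1-2/K)^d$: after a rotation neither wraps around, and each letter of the later one must equal a letter already drawn. So all the subwords are distinct with probability at least $1-8d^2e^{-2d/K}$, which is at least $1/2$ for large $K$. Given this, the starting position of the largest is uniform, by rotational symmetry. With probability $1/4$ it lies in $(d,2d]$, and then the interval is marked.

If $J>j$, every marked interval contains a spontaneous veto. So either at most $2^j/16$ intervals are marked, or $Z>2^j/16$. The inequalities of Chebyshev and Markov give

$$\Pr[J>j]\le C2^{-j}.$$

These values of $j$ contribute at most $C$ to $\mathbb EJ=\sum_{j\ge0}\Pr[J>j]$.

At most $2\log_2K$ values of $j\le\log_2n$ remain. By monotonicity, each of them has $\Pr[J>j]\le\min\{1,CK^{5/4}/n\}$. If $n\ge K^{3/2}$, their total contribution is at most $C$. If $n<K^{3/2}$, then $1/\sigma>K^{1/2}$, and their total contribution is at most $2\log_2K\le C\ln(2+1/\sigma)$. $\square$

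By Claims 3, 4, and 5, the expected long-run fraction of periods spent on vetoes and headers is at most

$$\frac1n\Big[e^{-\sigma}+Ce^{-\sigma/16}\big(\sigma+\ln(2+1/\sigma)\big)\Big]\le\frac Cn\,e^{-\sigma/32}\ln(2+1/\sigma).$$

Since the chain is irreducible, this bounds the invariant probability that $g_y(w)\ne y$. Proposition 3 follows. $\square$

## References

Babichenko, Y. (2012), "Completely Uncoupled Dynamics and Nash Equilibria," *Games and Economic Behavior* 76, 1–14.

Bjørner, N., A. Blass, and Y. Gurevich (2010), "Content-Dependent Chunking for Differential Compression, the Local Maximum Approach," *Journal of Computer and System Sciences* 76, 154–203.

Foster, D. P. and S. Hart (2018), "Smooth Calibration, Leaky Forecasts, Finite Recall, and Nash Dynamics," *Games and Economic Behavior* 109, 271–293.

Foster, D. P. and H. P. Young (2003), "Learning, Hypothesis Testing, and Nash Equilibrium," *Games and Economic Behavior* 45, 73–96.

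Foster, D. P. and H. P. Young (2006), "Regret Testing: Learning to Play Nash Equilibrium without Knowing You Have an Opponent," *Theoretical Economics* 1, 341–367.

Germano, F. and G. Lugosi (2007), "Global Nash Convergence of Foster and Young's Regret Testing," *Games and Economic Behavior* 60, 135–154.

Hart, S. and A. Mas-Colell (2003), "Uncoupled Dynamics Do Not Lead to Nash Equilibrium," *American Economic Review* 93, 1830–1836.

Hart, S. and A. Mas-Colell (2006), "Stochastic Uncoupled Dynamics and Nash Equilibrium," *Games and Economic Behavior* 57, 286–303. Earlier version dated October 24, 2004.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association* 58, 13–30.

Jaggard, A. D., N. Lutz, M. Schapira, and R. N. Wright (2014), "Self-Stabilizing Uncoupled Dynamics," arXiv:1403.5791.

Jordan, J. (1993), "Three Problems in Learning Mixed-Strategy Nash Equilibria," *Games and Economic Behavior* 5, 368–386.

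Kakade, S. M. and D. P. Foster (2008), "Deterministic Calibration and Nash Equilibrium," *Journal of Computer and System Sciences* 74, 115–130.

Keane, M. and M. Smorodinsky (1977), "A Class of Finitary Codes," *Israel Journal of Mathematics* 26, 352–371.

Kreps, V. L. (1981), "Finite N-Person Non-Cooperative Games with Unique Equilibrium Points," *International Journal of Game Theory* 10, 125–129.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
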